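# Estimating the Number $k_0$ of Logistic Regression Clusters from $2k_0-2$ Trials per Object by a Moment Criterion

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Logistic regression relates the proportion of successes in a set of trials to explanatory variables. If the objects under study come from several sub-populations, one logistic curve may fit poorly and the counts may be over-dispersed. Logistic regression clustering describes such data by three ingredients:

1. Independent binomial counts $Z_j\sim B(m_j,\pi_{0j})$, $j=1,\ldots,n$, observed at fixed explanatory vectors $\boldsymbol x_j\in\mathbb R^p$.
2. An unobserved partition of the objects into $k_0$ clusters. It is not random, and it may be related to the $\boldsymbol x_j$ in any way.
3. One coefficient vector $\boldsymbol\beta_{0i}$ per cluster, with $\pi_{0j}=h(\boldsymbol x_j'\boldsymbol\beta_{0i})$ in the $i$-th cluster, where $h(\eta)=e^\eta/(1+e^\eta)$.

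Following the treatment of linear regression by Shao and Wu (2005), Qian, Rao, Wu and Shao (2008) estimated $k_0$ by minimizing a penalized negative classification log-likelihood over all partitions into at most $K$ clusters. They called this Criterion LG-C. For a penalty $A_n$ with $\log\log n\ll A_n\ll n$, their main result is that the true partition is eventually preferred to any given nested sequence of partitions with a wrong number of clusters. The minimizing partition depends on the responses, so this result does not give consistency of the estimator. The bias caused by such dependence was pointed out by Bryant and Williamson (1978).

Consistency is known when the memberships follow a model. Mixtures with constant weights are treated by Keribin (2000), Gassiat and van Handel (2013) and Nguyen and Nguyen (2025). Hayashida and Sugasawa (2026) compare one and two binomial logistic components, and Mendes (2026) allows parametric covariate-dependent weights. These results do not cover an arbitrary fixed partition.

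This paper proposes a criterion, LG-M, for an arbitrary fixed partition and proves the following.

- LG-M is strongly consistent under two conditions (Theorem 3). The first is $\liminf A_n/\log\log n>1$. The second is that each cluster has many more than $\sqrt{nA_n}$ objects with at least $2k_0-2$ trials and with bounded explanatory vectors away from any $k_0-1$ hyperplanes. No bound on $k_0$ or on the coefficients has to be known.
- The constant 1 cannot be lowered for this criterion (Theorem 4).
- Consider a bounded non-degenerate design with an intercept, $m$ trials per object and clusters of size proportional to $n$. An estimator consistent for all $k_0\le K$ exists if and only if $m\ge 2K-2$ (Theorem 5). With $A_n=o(n)$, LG-C converges to $\min(K,m+1)$ whatever $k_0$ is (Theorem 6), so a change of criterion is necessary.
- On non-degenerate designs with an intercept and between $2K-2$ and a bounded number of trials, a suitably tuned LG-M attains the minimax error exponent for small and poorly separated clusters, up to a constant factor (Theorem 2).

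The criterion rests on a polynomial that vanishes on every true curve. This device was used for switched linear systems by Vidal et al. (2003), as a clustering loss by Paul et al. (2007), and with a correction for noise by Hojjatinia et al. (2020). Without covariates it leads to the moment matrices of Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Our lower bounds use moment matching, as in Teicher (1963), Wu and Yang (2020) and Gassiat and Naulet (2026). The last of these papers finds an exponent of the same form as ours for i.i.d. Gaussian location mixtures. It also tracks the dependence on $K$ and on the dimension, which we do not.

Section 2 introduces the notation and the criterion. Section 3 gives error bounds for finite samples, and Section 4 gives the asymptotic results. The lemmas used in both sections are proved in the appendix.

## 2 Notation and Preliminaries

Let $\mathcal O_1,\ldots,\mathcal O_{k_0}$ be a partition of the positive integers. Write $\mathcal O^{(n)}=\{1,\ldots,n\}$ and $\mathcal O_i^{(n)}=\mathcal O_i\cap\mathcal O^{(n)}$. The counts are independent, with

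$$Z_j\sim B(m_j,\pi_{0j}),\qquad \pi_{0j}=h(\boldsymbol x_j'\boldsymbol\beta_{0i}),\quad j\in\mathcal O_i ,$$

and $y_j=Z_j/m_j$. The vectors in $\Theta_0=(\boldsymbol\beta_{01},\ldots,\boldsymbol\beta_{0k_0})$ are distinct. A partition together with $\Theta_0$ is called a *configuration*. Put

$$\delta_0=\min\{1,\min_{i\ne l}\|\boldsymbol\beta_{0i}-\boldsymbol\beta_{0l}\|\},\qquad \ell_n=\log\log n .$$

Throughout, $A_n$ is a sequence of constants with $1\le A_n\le n$, and $c,C$ are positive constants whose values may change.

For $\Theta=(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_k)\in\mathbb R^{kp}$ let $h_{js}=h(\boldsymbol x_j'\boldsymbol\beta_s)$. Let $I(y,\pi)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $y$ and $\pi$. After minimizing over partitions and dropping a term free of $k$, Criterion LG-C chooses $k\le K$ to minimize

$$F_n(k)+q(k)A_n,\qquad F_n(k)=\inf_{\Theta\in\mathbb R^{kp}}\sum_{j=1}^n\min_{s\le k}m_jI(y_j,h_{js}), \tag{1}$$

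where $q$ is strictly increasing.

We replace the minimum over $s$ by a product, which can be estimated without bias. For $r\le m_j$ let $M_{jr}=\binom{Z_j}{r}/\binom{m_j}{r}$. Define $c_{jr}(\Theta)$ and, if $m_j\ge2k$, $U_j(\Theta)$ by

$$\prod_{s=1}^k(t-h_{js})^2=\sum_{r=0}^{2k}c_{jr}(\Theta)t^r,\qquad U_j(\Theta)=\sum_{r=0}^{2k}c_{jr}(\Theta)M_{jr}.$$

If $m_j<2k$, set $U_j(\Theta)=0$. For $k=1$ and $m_j\geq 2$ we get $U_j=(y_j-h_{j1})^2-y_j(1-y_j)/(m_j-1)$, a measure of over-dispersion.

Let $b_1,\ldots,b_{m_j}$ be the outcomes of the trials of object $j$. Given $Z_j$, a product of $r$ distinct outcomes has conditional mean $M_{jr}$. Hence $EM_{jr}=\pi_{0j}^r$, and for $m_j\ge 2k$,

$$U_j(\Theta)=E\Big\{\prod_{s=1}^k(b_{2s-1}-h_{js})(b_{2s}-h_{js})\,\Big|\,Z_j\Big\}.$$

It follows that

$$|U_j(\Theta)|\le1,\qquad EU_j(\Theta)=1\{m_j\ge2k\}\prod_{s=1}^k(\pi_{0j}-h_{js})^2. \tag{2}$$

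In particular $EU_j(\Theta_0)=0$, whichever cluster contains $j$.

Let $S_n(\Theta)=\sum_{j\le n}U_j(\Theta)$, $V_n(\Theta)=\sum_{j\le n}U_j(\Theta)^2$ and $N_n(\Theta)=S_n(\Theta)-ES_n(\Theta)$. With $t_+=\max(t,0)$, define

$$T_n(k)=\inf_{\Theta\in\mathbb R^{kp}}\frac{\{S_n(\Theta)_+\}^2}{2\{A_n+V_n(\Theta)\}},\qquad \widehat k_n=\min\{k\ge1:T_n(k)\le A_n\}. \tag{3}$$

We call (3) Criterion LG-M, where M refers to moments. The minimum exists because $T_n(k)=0$ once $2k>\max_{j\le n}m_j$. No search over partitions is involved, although the infimum is a non-convex problem. By (2),

$$T_n(k)\ge\inf_\Theta\{S_n(\Theta)_+\}^2/(4n). \tag{4}$$

Finally we measure the useful size of a cluster. Fix $R,\varepsilon>0$, which are used only in the analysis. For $J\subseteq\mathcal O^{(n)}$ and $k\ge1$ let

$$\nu_k(J)=\min_{\|\boldsymbol u_1\|=\cdots=\|\boldsymbol u_k\|=1}\big|\{j\in J:\ m_j\ge2k,\ \|\boldsymbol x_j\|\le R,\ \min_s|\boldsymbol x_j'\boldsymbol u_s|\ge\varepsilon\}\big|, \tag{5}$$

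and let $\nu_0(J)=|J|$. Put $\nu_{n,k}=\min_i\nu_k(\mathcal O_i^{(n)})$. This is non-increasing in $k$.

## 3 Finite Sample Performance

We use two standard inequalities. If $S$ is a sum of independent centred variables bounded by 1 in absolute value, with variance $v$, Bernstein's inequality gives $P(S>t)\le\exp\{-t^2/(2v+2t/3)\}$. If $V$ is a sum of independent $[0,1]$-valued variables with mean $v$, Chernoff's inequality gives $P(V\le v/2)\le e^{-v/8}$.

**Theorem 1.** *(a) For every design and configuration, $P(\widehat k_n>k_0)\le2e^{-A_n/8}$.*

*(b) Let $\max_i\|\boldsymbol\beta_{0i}\|\le b$. There is a constant $C_0=C_0(p,k_0,R,\varepsilon,b)\ge1$ such that $P(\widehat k_n<k_0)\le k_0^2e^{-A_n/2}$ whenever $\nu_{n,k_0-1}\delta_0^{2k_0-2}\ge C_0\sqrt{nA_n}$.*

*Proof.* (a) Write $S=S_n(\Theta_0)$, $V=V_n(\Theta_0)$, $v=EV=\operatorname{Var}S$ and $w=\max(v,A_n)$. If $\widehat k_n>k_0$, then $S>\{2A_n(A_n+V)\}^{1/2}$. The inequality $2(A_n+V)\ge w$ always holds if $v\le A_n$. Otherwise it fails with probability at most $e^{-v/8}\le e^{-A_n/8}$. Since $v\le w$ and $\sqrt{A_nw}\le w$, Bernstein's inequality gives $P(S>\sqrt{A_nw})\le e^{-3A_n/8}$. Adding the two bounds proves (a).

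(b) Apply Lemma 2 with $t=\sqrt{nA_n}$. Outside an event of probability at most $k_0^2e^{-A_n/2}$, we have $\sup_\Theta|N_n(\Theta)|\le C\sqrt{nA_n}$ for every $k<k_0$. By Lemma 3, $ES_n(\Theta)\ge(\kappa/2)^{2k_0-2}C_0\sqrt{nA_n}$ for these $k$. For $C_0$ large enough this gives $\inf_\Theta S_n(\Theta)\ge3\sqrt{nA_n}$, so $T_n(k)>A_n$ by (4). ∎

We next show that the exponent implied by Theorem 1 is optimal. Fix $K\ge2$ and $b>0$. Let $\mathcal P_n(\nu,\delta)$ be the set of configurations of $\mathcal O^{(n)}$ with

$$k_0\le K,\qquad \max_i\|\boldsymbol\beta_{0i}\|\le b,\qquad \delta_0\ge\delta,\qquad \nu_{n,K-1}\ge\nu .$$

Let $\mathcal E_n=\inf_{\widetilde k}\sup_{\mathcal P_n(\nu,\delta)}P(\widetilde k\ne k_0)$, where the infimum is over all estimators.

**Theorem 2.** *Suppose that $x_{j1}\equiv1$, $\sup_jm_j<\infty$, and $\nu_{K-1}(\mathcal O^{(n)})\ge an$ for some $a>0$ and all large $n$. There are constants $c,C>0$, free of $n,\nu,\delta$, such that for all large $n$, $1\le\nu\le cn$ and $0<\delta\le c$,*

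$$c\,e^{-C\Delta}\le\mathcal E_n\le C\,e^{-c\Delta},\qquad\text{where }\ \Delta=\nu^2\delta^{4K-4}/n .$$

*The upper bound is attained by LG-M with $A_n$ of order $\max(1,\Delta)$.*

*Proof.* Let $C_0$ be the largest of the constants of Theorem 1 for $k_0\le K$. If $\Delta\ge C_0^2$, the upper bound follows from that theorem with $A_n=\Delta/C_0^2$. If $\Delta<C_0^2$, it is trivial for large $C$.

For the lower bound put $k=K-1$ and $\bar\nu=\max(\nu,\sqrt n)$. For $0<\lambda\le1/2$ consider the nodes

$$t_{2i-2}=i,\quad t_{2i-1}=i+\lambda\quad(i=1,\ldots,k),\qquad t_{2k}=k+1 .$$

The $k$ disjoint pairs $(t_{2i-2},t_{2i-1})$ are at distance $\lambda$, and all other distances lie in $[1/2,k]$. In the notation of Lemma 4, therefore, $k^{-2k}\le|\omega_r|\le4^k/\lambda$ for all $r$, and $|\omega_0|\ge k^{-2k}/\lambda$. Hence there is $c_1=c_1(k)>0$ with

$$\Omega\ge c_1/\lambda,\qquad w_r\ge c_1\lambda\quad\text{for all }r .$$

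Choose $\lambda=2\bar\nu/(c_1an)$ and $\boldsymbol\gamma_r=(\delta t_r,0,\ldots,0)'$. For $c$ small and $n$ large, $\lambda\le1/2$ and $\|\boldsymbol\gamma_r\|\le b$.

Give each object, independently, the coefficient vector $\boldsymbol\gamma_r$ with probability $w_r$, using either the $K$ even indices or the $K-1$ odd indices. Let $Q_e$ and $Q_o$ be the resulting laws of $(Z_1,\ldots,Z_n)$. Lemma 4 with $f(t)=P\{B(m_j,h(\delta t))=z\}$ gives

$$|Q_e(Z_j=z)-Q_o(Z_j=z)|\le C\lambda\delta^{2k},\qquad 0\le z\le m_j .$$

Also $Q_o(Z_j=z)$ is bounded away from zero. Both laws are product measures, and the Kullback–Leibler divergence of each factor is at most its chi-square divergence. So the divergence $L$ of $Q_e$ from $Q_o$ satisfies

$$L\le C_1\bar\nu^2\delta^{4k}/n\le C_1(1+\Delta).$$

The first inequality also gives $L\le\bar\nu/10$ for $c$ small and $n$ large.

We check that the random configurations lie in $\mathcal P_n(\nu,\delta)$ with high probability. In either scheme the coefficient vectors are at least $\delta$ apart. For $J=\mathcal O^{(n)}$, at most $(n+1)^{2k(p+1)}$ distinct sets occur in (5), by the counting in the proof of Lemma 1. Each has at least $an$ elements, so its intersection with a given cluster has expected size at least $2\bar\nu$. By Chernoff's inequality, the configuration falls outside $\mathcal P_n(\nu,\delta)$ with probability at most

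$$K(n+1)^{2k(p+1)}e^{-\bar\nu/4}\le e^{-\bar\nu/5}$$

for large $n$.

The two error probabilities of any test between $Q_e$ and $Q_o$ sum to at least $e^{-L}/2$ (Tsybakov (2009), Lemma 2.6). Consequently, for large $n$,

$$2\mathcal E_n\ge\tfrac12e^{-L}-2e^{-\bar\nu/5}\ge\tfrac14e^{-L}\ge\tfrac14e^{-C_1(1+\Delta)}.\qquad∎$$

**Remark 3.1** In the range of Theorem 2, uniformly consistent estimation is possible exactly when $\nu\delta^{2K-2}/\sqrt n\to\infty$. The lower bound uses only i.i.d. memberships. So once there are enough trials, allowing an arbitrary partition costs nothing in this rate.

## 4 Asymptotic Properties of Criteria LG-M and LG-C

The configuration is now fixed and $n\to\infty$. The main theorem uses only the first two of the following assumptions.

**(A′)** For some $R,\varepsilon>0$, $\ \nu_{n,k_0-1}/\sqrt{nA_n}\to\infty$.

**(Z′)** $\liminf_n A_n/\log\log n>1$.

**(X)** The $\boldsymbol x_j$ are bounded, $x_{j1}\equiv1$ and $m_j\equiv m$. The empirical distribution of $\boldsymbol x_1,\ldots,\boldsymbol x_n$ converges weakly to a law $\mu$ that gives no mass to any hyperplane through the origin.

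**Remark 4.1** If $2k_0-2\le m_j\le\bar m<\infty$, then (A′) and (Z′) follow from Assumptions (A), (X4) and (Z) of Qian et al. (2008). Their (Z) is $\log\log n\ll A_n\ll n$, and their (A) is $n_i=|\mathcal O_i^{(n)}|\ge a_0n$. Their (X4) places the eigenvalues of $\sum_{j\in J}m_j\boldsymbol x_j\boldsymbol x_j'$ between $a_4|J|$ and $a_5|J|$ for subsets $J$ of a cluster. We need it only for $|J|\ge n_i/k_0$.

Indeed, if $\varepsilon^2<a_4/\bar m$, each slab $\{|\boldsymbol x'\boldsymbol u|<\varepsilon\}$ with $\|\boldsymbol u\|=1$ then holds fewer than $n_i/k_0$ members of the cluster. At most $pa_5n_i/R^2$ members have $\|\boldsymbol x_j\|>R$. Thus $\nu_{n,k_0-1}\ge a_0n/(2k_0)$ for large $R$. Assumption (A′) asks much less: with $A_n=2\ell_n$ it admits useful sizes of any order above $\sqrt{n\log\log n}$.

**Remark 4.2** Some condition on hyperplanes is unavoidable, as Hennig (2000) observed for linear regression. Suppose each $\boldsymbol x_j$, $j\in\mathcal O_1$, is orthogonal to one of the $k_0-1$ vectors $\boldsymbol\beta_{0i}-\boldsymbol\beta_{01}$. Then $\mathcal O_1$ can be shared out among the other clusters without changing the law of the data.

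**Theorem 3.** *Under (A′) and (Z′), almost surely $\widehat k_n=k_0$ for all large $n$.*

*Proof.* We exclude the two kinds of error in turn.

**Case 1: Selecting $k>k_0$**

The variables $U_j(\Theta_0)$ are independent, centred and bounded by 1. Let $v_n=EV_n(\Theta_0)\le n$. If $v_n$ is bounded, then $S_n(\Theta_0)$ converges almost surely, so $T_n(k_0)$ is bounded. If $v_n\to\infty$, Kolmogorov's law of the iterated logarithm and strong law of large numbers (Petrov (1995)) give

$$\limsup_n\frac{S_n(\Theta_0)}{\sqrt{2v_n\log\log v_n}}=1,\qquad\frac{V_n(\Theta_0)}{v_n}\to1\quad\text{a.s.} \tag{6}$$

The strong law applies because, summing over $j$ with $v_j>0$,

$$\sum_j\operatorname{Var}\{U_j(\Theta_0)^2\}/v_j^2\le\sum_j(v_j-v_{j-1})/v_j^2<\infty .$$

In both situations, taking $\Theta=\Theta_0$ in (3) shows that

$$\limsup_nT_n(k_0)/\ell_n\le1\quad\text{a.s.} \tag{7}$$

By (Z′), eventually $T_n(k_0)<A_n$, and so $\widehat k_n\le k_0$.

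**Case 2: Selecting $k<k_0$**

By Lemmas 2 and 3, almost surely

$$\inf_{\Theta\in\mathbb R^{kp}}S_n(\Theta)\ge(\kappa\delta_0/2)^{2k}\nu_{n,k}-O(\sqrt{n\ell_n}).$$

Together with (4) and (Z′), this shows that

$$\nu_{n,k}/\sqrt{nA_n}\to\infty\quad\text{implies}\quad T_n(k)/A_n\to\infty\ \text{ a.s.} \tag{8}$$

Since $\nu_{n,k}\ge\nu_{n,k_0-1}$, Assumption (A′) makes (8) applicable to every $k<k_0$. Hence $\widehat k_n\ge k_0$ eventually. ∎

**Remark 4.3** The penalized form of the criterion is also strongly consistent. If $q(k+1)-q(k)\ge1$ for all $k$, then under (A′) and (Z′) the minimizer of $T_n(k)+q(k)A_n$ over all $k\ge1$ is eventually $k_0$. This follows from (7), (8) and $T_n(k)\ge0$.

The next theorem shows that the constant in (Z′) is exact for LG-M. It is the counterpart of the threshold of Hannan and Quinn (1979), and it does not depend on the configuration.

**Theorem 4.** *Suppose that the $\boldsymbol x_j$ and $m_j$ are bounded, $A_n=o(n)$, and $\liminf_n\nu_{n,k_0}/n>0$ for some $R,\varepsilon>0$. Then the following hold almost surely.*

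*(a) If $\widehat\Theta_n\in\mathbb R^{k_0p}$ minimizes $S_n$ to within 1, then after relabeling, $\|\widehat\Theta_n-\Theta_0\|=O(\sqrt{\ell_n/n})$.*

*(b) $\limsup_nT_n(k_0)/\ell_n=1$. Hence $\widehat k_n\ne k_0$ infinitely often if $\limsup_nA_n/\ell_n<1$.*

*Proof.* For $\Theta\in\mathbb R^{k_0p}$ put

$$\rho=\rho(\Theta)=\min\{\delta_0/2,\ \max_i\min_s\|\boldsymbol\beta_s-\boldsymbol\beta_{0i}\|\}.$$

If $\rho<\delta_0/2$, each of the disjoint open balls of radius $\delta_0/2$ about the $\boldsymbol\beta_{0i}$ contains exactly one $\boldsymbol\beta_s$. Since $U_j$ is symmetric in the $\boldsymbol\beta_s$, we may then relabel so that $\rho=\max_i\|\boldsymbol\beta_i-\boldsymbol\beta_{0i}\|$.

Apply Lemma 3 to the index $i$ attaining the maximum. Whether or not $\rho<\delta_0/2$, this gives, for large $n$,

$$ES_n(\Theta)\ge\kappa^{2k_0}\nu_{n,k_0}(\delta_0/2)^{2k_0-2}\rho^2\ge cn\rho^2 .$$

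Lemma 2 gives $|N_n(\Theta)-N_n(\Theta_0)|\le C\rho\sqrt{n\ell_n}$. Here we use the gradient bound if $\rho<\delta_0/2$ and the uniform bound otherwise. Thus almost surely, for all large $n$ and all $\Theta$,

$$S_n(\Theta)\ge S_n(\Theta_0)+cn\rho^2-C\rho\sqrt{n\ell_n}. \tag{9}$$

Part (a) follows from (9) and $S_n(\widehat\Theta_n)\le S_n(\Theta_0)+1$.

For (b), note that $U_j(\Theta_0)=\prod_ih(\boldsymbol x_j'\boldsymbol\beta_{0i})^2$ when $m_j\ge2k_0$ and $Z_j=0$. This value and $P(Z_j=0)$ are both bounded away from zero, so $cn\le v_n\le n$ for large $n$. By (6), almost surely there is a subsequence along which $S_n(\Theta_0)\sim\sqrt{2v_n\ell_n}$. We bound the ratio in (3) along it, uniformly in $\Theta$.

If $\rho>n^{-1/8}$, then (9) gives $S_n(\Theta)\ge cn^{3/4}$, and the ratio is at least $c\sqrt n$.

If $\rho\le n^{-1/8}$, then (9) gives $S_n(\Theta)\ge S_n(\Theta_0)-C\ell_n$. Moreover $V_n(\Theta)=V_n(\Theta_0)+O(n^{7/8})\sim v_n$, because the $U_j$ are bounded and uniformly Lipschitz in $\Theta$. As $A_n=o(v_n)$, the ratio is at least $(1-o(1))\ell_n$.

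These two bounds and (7), whose proof did not use (A′) or (Z′), prove (b). ∎

We turn to the number of trials. Call a configuration *regular* if $\liminf_n|\mathcal O_i^{(n)}|/n>0$ for every $i$.

**Theorem 5.** *Assume (X), and let $K\ge2$.*

*(a) If (Z′) holds and $A_n=o(n)$, then $\widehat k_n\to\min(k_0,\lfloor m/2\rfloor+1)$ almost surely under every regular configuration.*

*(b) If $m\le2K-3$, no estimator converges in probability to $k_0$ under all regular configurations with $k_0\in\{K-1,K\}$.*

*(c) If $m\le2K-4$, statement (b) remains true when the coefficient vectors of the $K$-cluster configurations are fixed at any distinct values $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_K$.*

*In particular, an estimator consistent under all regular configurations with $k_0\le K$ exists if and only if $m\ge2K-2$.*

*Proof.* (a) We first show that

$$\lim_{\varepsilon\downarrow0}\limsup_n\sup_{\|\boldsymbol u\|=1}n^{-1}|\{j\le n:|\boldsymbol x_j'\boldsymbol u|<\varepsilon\}|=0 .$$

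Otherwise there are $\theta>0$, $n_l\to\infty$, $\varepsilon_l\to0$ and unit vectors $\boldsymbol u_l\to\boldsymbol u$ for which the proportion is at least $\theta$. The design is bounded, so weak convergence gives $\mu\{|\boldsymbol x'\boldsymbol u|\le t\}\ge\theta$ for every $t>0$. This contradicts (X).

Taking $R=\sup_j\|\boldsymbol x_j\|$ and $\varepsilon$ small, we obtain $\liminf_n\nu_{n,k}/n>0$ for all $k\le m/2$. So (8) excludes every $k<\min(k_0,\lfloor m/2\rfloor+1)$. Larger values are excluded by (7) and by $T_n(\lfloor m/2\rfloor+1)=0$.

(b) Let $\boldsymbol\gamma_0,\ldots,\boldsymbol\gamma_d$, with $d=2K-2$, have common slopes and strictly increasing intercepts. For each $j$ apply Lemma 4 to the nodes $h(\boldsymbol x_j'\boldsymbol\gamma_r)$, and call the weights $w_{jr}$. The nodes lie in $(0,1)$ and their gaps are bounded below, so $\inf_{j,r}w_{jr}>0$.

Give object $j$ the coefficient vector $\boldsymbol\gamma_r$ with probability $w_{jr}$, independently over $j$, using either the even or the odd indices. By the strong law, the two schemes almost surely produce regular configurations with $K$ and $K-1$ clusters respectively. Binomial probabilities are polynomials of degree $m<d$ in the success probability. By Lemma 4, both schemes therefore give the same law $Q$ to $(Z_1,Z_2,\ldots)$.

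If $\widetilde k_n$ were consistent under all these configurations, dominated convergence would give both $Q(\widetilde k_n=K)\to1$ and $Q(\widetilde k_n=K-1)\to1$. This is impossible.

(c) Here $K\ge3$. By (X), there is a point $\boldsymbol x_*$ in the support of $\mu$ at which the $\boldsymbol x_*'\boldsymbol\beta_i$ are distinct. Relabel so that they increase. With $d=2K-3$, let $\boldsymbol\gamma_0,\ldots,\boldsymbol\gamma_d$ be

$$\boldsymbol\beta_1,\ \boldsymbol\beta_2,\ \tfrac12(\boldsymbol\beta_2+\boldsymbol\beta_3),\ \boldsymbol\beta_3,\ \ldots,\ \tfrac12(\boldsymbol\beta_{K-1}+\boldsymbol\beta_K),\ \boldsymbol\beta_K .$$

On a small open ball about $\boldsymbol x_*$, the values $h(\boldsymbol x'\boldsymbol\gamma_r)$ increase in $r$ with gaps bounded below. The ball has positive $\mu$-measure, so the objects in it have positive lower density.

Apply the two schemes of (b) to every second object in the ball, and give all remaining objects the vector $\boldsymbol\beta_1$. The odd scheme yields $K$ clusters with the prescribed vectors, and the even scheme yields $K-1$ clusters. Both are almost surely regular. Since $m<d$, the argument ends as in (b). ∎

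**Remark 4.4** By Theorem 5, the value $\widehat k_n=\lfloor m/2\rfloor+1$ should be read as "at least this many clusters". The threshold is a worst case over partitions. Fewer trials may suffice if the memberships are known to be i.i.d. and independent of the covariates; see Do et al. (2022) on identifiability in that model.

Finally, we determine the limit of the original criterion.

**Theorem 6.** *Assume (X) and $A_n=o(n)$. Under every configuration, almost surely Criterion LG-C selects $\min(K,m+1)$ for all large $n$.*

*Proof.* Constant curves at, or tending to, the levels $0,1/m,\ldots,1$ show that $F_n(k)=0$ for $k\ge m+1$. So (1) is strictly increasing in $k$ in that range.

Let $k\le m$ and $\Theta\in\mathbb R^{kp}$. For $z=0,\ldots,m$ put

$$G_z=\{\boldsymbol x:\ |h(\boldsymbol x'\boldsymbol\beta_s)-z/m|\ge1/(2m)\ \text{ for all }s\le k\}.$$

At any $\boldsymbol x$, each curve rules out at most one value of $z$. The $G_z$ therefore cover $\mathbb R^p$, and one of them contains $\boldsymbol x_j$ for at least $n/(m+1)$ indices $j\le n$.

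The probabilities $P(Z_j=z)$ are bounded away from zero, and $G_z\in\mathcal G_{2k}$ in the notation of Lemma 1. Apply that lemma to $\xi_j=1\{Z_j=z\}-P(Z_j=z)$ for each $z$. Almost surely, for large $n$ and every $\Theta$, there is a $z$ such that at least $cn$ objects have $\boldsymbol x_j\in G_z$ and $Z_j=z$.

Since $I(y,\pi)\ge2(y-\pi)^2$, each of these objects contributes at least $1/(2m)$ to the sum in (1). Adding a constant curve tending to $z/m$ removes these contributions and increases no others. Taking the infimum over $\Theta$ gives

$$F_n(k+1)\le F_n(k)-cn/(2m).$$

As $A_n=o(n)$, criterion (1) is eventually strictly decreasing on $1\le k\le m+1$. ∎

**Remark 4.5** Theorem 6 does not conflict with the comparison of fixed partitions in Qian et al. (2008). Nor does it conflict with their simulations, where the penalty per cluster is comparable with the sample size $n=120$.

## Appendix

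Let $\mathcal G_d$ be the class of Boolean combinations of $d$ sets of the form $\{\boldsymbol x\in\mathbb R^p:\boldsymbol x'\boldsymbol\beta>t\}$.

**Lemma 1.** *Let $\xi_j$ be independent, with $E\xi_j=0$ and $|\xi_j|\le1$. Put*

$$W_n=\max_{l\le n}\sup_{G\in\mathcal G_d}\Big|\sum_{j\le l}\xi_j1\{\boldsymbol x_j\in G\}\Big| .$$

*There is $C=C(p,d)$ such that $P(W_n>C\sqrt n+t)\le e^{-t^2/(2n)}$ for $t\ge0$, and $W_n=O(\sqrt{n\ell_n})$ almost surely. Moreover, for $0\le r\le d$ and all $\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_r\in\mathbb R^p$,*

$$\Big|\sum_{j\le n}\xi_j\prod_{s=1}^rh(\boldsymbol x_j'\boldsymbol\gamma_s)\Big|\le W_n. \tag{10}$$

*Proof.* Half-spaces have Vapnik–Chervonenkis dimension $p+1$. By Sauer's lemma they pick out at most $(N+1)^{p+1}$ subsets of any $N$ points. So the family of index sets $J=\{j\le l:\boldsymbol x_j\in G\}$, with $l\le n$ and $G\in\mathcal G_d$, picks out at most $2^{2^d}(N+1)^{d(p+1)+1}$ subsets of any $N$ indices. Its dimension is therefore at most some $D=D(p,d)$.

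For such a family and independent random signs $\sigma_j$, Dudley's bound gives $E\sup_J|\sum_{j\in J}\sigma_j|\le C\sqrt{Dn}$ (Wainwright (2019), Example 5.24). By symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.4), $EW_n$ is at most twice this expectation. Changing one $\xi_j$ changes $W_n$ by at most 2, so the bounded differences inequality gives the tail bound.

Now take $n=2^l$ and $t=2\sqrt{n\log l}$. The tail bound is then $l^{-2}$. The almost sure bound follows from the Borel–Cantelli lemma, since $W_n$ is non-decreasing.

Finally, (10) follows from

$$\prod_{s=1}^rh(\boldsymbol x'\boldsymbol\gamma_s)=\int_{(0,1)^r}\prod_{s=1}^r1\{\boldsymbol x'\boldsymbol\gamma_s>h^{-1}(u_s)\}\,du .\qquad∎$$

**Lemma 2.** *For each $k$ there is $C=C(p,k)$ such that, for $t\ge0$,*

$$P\Big\{\sup_{\Theta\in\mathbb R^{kp}}|N_n(\Theta)|>C(\sqrt n+t)\Big\}\le2ke^{-t^2/(2n)} .$$

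*Also $\sup_\Theta|N_n(\Theta)|=O(\sqrt{n\ell_n})$ almost surely. If the $\boldsymbol x_j$ are bounded, then $\sup_\Theta\|\nabla N_n(\Theta)\|=O(\sqrt{n\ell_n})$ almost surely.*

*Proof.* Let $\xi_{jr}=M_{jr}-\pi_{0j}^r$ if $m_j\ge2k$, and $\xi_{jr}=0$ otherwise. Then

$$N_n(\Theta)=\sum_{r=1}^{2k}\sum_{j\le n}c_{jr}(\Theta)\xi_{jr}.$$

Up to sign, $c_{jr}$ is a sum of $\binom{2k}r$ monomials of degree $2k-r$ in $h_{j1},\ldots,h_{jk}$. Apply Lemma 1 with $d=2k$ to each sequence $(\xi_{jr})_j$, and call the resulting maximum $W_{nr}$. By (10), $\sup_\Theta|N_n(\Theta)|\le4^k\max_rW_{nr}$, which gives the first two claims.

Since $h'=h(1-h)$, the derivative of $c_{jr}$, $r\ge1$, in the $l$-th coordinate of $\boldsymbol\beta_s$ is $x_{jl}$ times a fixed polynomial of degree at most $2k$ in $h_{j1},\ldots,h_{jk}$. The last claim follows by applying Lemma 1 to $x_{jl}\xi_{jr}/(1+\sup_i\|\boldsymbol x_i\|)$. ∎

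**Lemma 3.** *Let $\max_i\|\boldsymbol\beta_{0i}\|\le b$ and $\kappa=\varepsilon h'(Rb+\varepsilon)$, so that $0<\kappa<1$. For every $\Theta\in\mathbb R^{kp}$ and every $i$,*

$$ES_n(\Theta)\ge\kappa^{2k}\nu_{n,k}\prod_{s=1}^k\min(1,\|\boldsymbol\beta_s-\boldsymbol\beta_{0i}\|)^2 .$$

*If $k<k_0$, then $ES_n(\Theta)\ge(\kappa\delta_0/2)^{2k}\nu_{n,k}$.*

*Proof.* For the first claim we may assume that no $\boldsymbol\beta_s$ equals $\boldsymbol\beta_{0i}$. In (5) take $J=\mathcal O_i^{(n)}$ and $\boldsymbol u_s$ in the direction of $\boldsymbol\beta_s-\boldsymbol\beta_{0i}$. At least $\nu_{n,k}$ objects $j\in\mathcal O_i^{(n)}$ then satisfy $m_j\ge2k$, $|\boldsymbol x_j'\boldsymbol\beta_{0i}|\le Rb$ and

$$|\boldsymbol x_j'(\boldsymbol\beta_s-\boldsymbol\beta_{0i})|\ge\varepsilon\min(1,\|\boldsymbol\beta_s-\boldsymbol\beta_{0i}\|)\quad\text{for all }s .$$

The function $h$ is increasing, and $h'(t)\ge h'(Rb+\varepsilon)$ for $|t|\le Rb+\varepsilon$. So these objects have $|h_{js}-\pi_{0j}|\ge\kappa\min(1,\|\boldsymbol\beta_s-\boldsymbol\beta_{0i}\|)$. Summing (2), in which all expectations are non-negative, gives the first claim.

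If $k<k_0$, one of the $k_0$ disjoint open balls of radius $\delta_0/2$ about the $\boldsymbol\beta_{0i}$ contains no $\boldsymbol\beta_s$. Using that $i$ gives the second claim. ∎

**Lemma 4.** *For $d\ge1$ and $t_0<\cdots<t_d$, let*

$$\omega_r=\prod_{l\ne r}(t_r-t_l)^{-1},\qquad\Omega=\tfrac12\sum_r|\omega_r|,\qquad w_r=|\omega_r|/\Omega .$$

*The $w_r$ with even indices sum to 1, as do those with odd indices. For every $f\in C^d[t_0,t_d]$,*

$$\Big|\sum_{r\text{ even}}w_rf(t_r)-\sum_{r\text{ odd}}w_rf(t_r)\Big|\le\frac{\max|f^{(d)}|}{d!\,\Omega}.$$

*Proof.* The sum $\sum_r\omega_rf(t_r)$ is the divided difference of $f$ of order $d$. It equals $f^{(d)}(t)/d!$ for some $t\in[t_0,t_d]$, and in particular it vanishes for $f\equiv1$. The signs of the $\omega_r$ alternate, which gives both claims. ∎
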